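# Boosted Nearest Neighbors Memorize Label Noise: the Asymptotic Training Error on Tori of Dimension at Least Three

Claude

*Autonomous unpublished manuscript*

**Abstract**—Boosting algorithms for nearest neighbors, such as UNN and GNNB, learn one coefficient per example and let the $k$ nearest examples vote with these coefficients. How much label noise can such a vote fit? We answer this question for $m$ examples drawn from a positive Lipschitz density on the flat torus of dimension $d\ge3$. Posteriors are bounded away from 0 and 1, each example is one of its own neighbors, and $(\log m)^{K(d)}\le k\le m^{2/(d+2)}$, or up to $m^{2/3}$ for the uniform density. There are three conclusions. (i) If $k^{d-1}=o(m)$, the smallest training error is asymptotic to $c_dR_{\rm NN}/k^{d-1}$, where $R_{\rm NN}$ is the Cover–Hart risk and $c_d$ is explicit, with $c_3=7/9+\pi/4$. (ii) If $m/k^{d-1}$ converges, the smallest number of errors has a Poisson limit, which gives the limiting probability that the sample is weakly learnable. (iii) GNNB with a greedy choice of examples and the logistic or Matsushita loss obeys the same laws, after polynomially many iterations when $k$ is at least a fixed power of $m$. The main tool is a bound on the number of small eigenvalues of random geometric graphs.

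## 1 INTRODUCTION

Taking more neighbors is the classical protection of nearest neighbor (NN) rules against noise. When $k\to\infty$ and $k/m\to0$, the plain vote averages the noise out, and its risk tends to the Bayes risk [3]. The boosting algorithms GNNB [1] and UNN [2] keep the neighborhoods but learn a leveraging coefficient for each example. It is natural to ask whether the protection survives. Each coefficient is shared by about $k$ predictions, and nearby examples have almost the same voters. On the other hand, there are as many coefficients as labels.

Nock *et al.* [1] prove convergence rates for GNNB under a Weak Learning Assumption (WLA). Weak learnability under all weightings is equivalent to separability [4]. On a non-separable sample, boosting fits everything outside a hard core of examples [5], [6]. These results do not say how large that core is for NN rules.

Nor does the answer follow from the random matrix results we know. Cover's capacity theorem [7] requires general position. For Erdős–Rényi graphs, local obstructions are known to explain singularity [8], [9], but the proofs rely on independent edges. For geometric graphs, *twins* (vertices with the same neighborhood) have been studied as obstacles to identifying codes [10] and as a source of repeated eigenvalues [11], [12]. This exhibits some linear dependencies without excluding others. The spectral limits of [13], [14] concern eigenvalues on the scale of the degree, which is too coarse for our purpose.

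In this paper, we show that twins with opposite labels are, to first order, the only obstruction to fitting noise. We work on a flat torus of dimension $d\ge3$, with a positive Lipschitz density, noise everywhere, and $k$ in the range of assumption (A) below. When $k^{d-1}=o(m)$, the best leveraged rule has training error

$$(1+o_P(1))\,\frac{c_d\,R_{\rm NN}}{k^{d-1}},\tag{1}$$

where $R_{\rm NN}$ is the asymptotic risk of the 1-NN rule [15]. In this range, *more neighbors means more memorization*, at a rate that we determine with its constant.

Section 2 gives definitions. Section 3 studies the neighborhood matrix. Section 4 proves (1) and its consequences for GNNB and weak learning. The last two sections discuss the results and conclude.

## 2 DEFINITIONS

### 2.1 General setting

Since GNNB treats classes one at a time, we consider labels in $\{-1,1\}$. Fix $d\ge3$, and let $\kappa=1/(48d\,2^d)$ and $K=30d/\kappa$. Limits are taken as $m\to\infty$, and "whp" means with probability tending to 1.

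**(A)** The examples $(x_i,y_i)$, $i\le m$, are i.i.d. The observations $x_i$ have a fixed positive Lipschitz density $f$ on $\mathbb R^d/\mathbb Z^d$. The posterior $p(x)=\mathbb P[y=1|x]$ is a fixed measurable function with values in $[p_0,1-p_0]$, where $p_0>0$. Finally, $(\log m)^K\le k\le m^{2/(d+2)}$. If $f\equiv1$, the upper limit may be replaced by $m^{2/3}$.

Let $A_{ij}=1$ if $x_j$ is among the $k$ observations nearest to $x_i$, including $x_i$ itself, and $A_{ij}=0$ otherwise. Row $a_i$ of $A$ indicates the observations in a closed ball $B_i$, with center $x_i$ and the $k$th neighbor on its boundary. Let $r_i$ be its radius, and let $n_j=\sum_iA_{ij}$.

We absorb the label of each voter into its coefficient. A *leveraged rule* is then a vector $\alpha\in\mathbb R^m$, which predicts $1$ at $x_i$ if $(A\alpha)_i>0$ and $-1$ otherwise. Let ${\rm err}(\alpha)$ be its number of training errors, and ${\rm err}^*=\min_\alpha{\rm err}(\alpha)$.

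Let $U$ be the first coordinate of a uniform unit vector of $\mathbb R^d$, let $\Phi$ be its distribution function, and let $\mu(\xi)=\mathbb E|U-\xi|$. We define

$$c_d=\frac{d!}{2d^d}\int_{-1}^1\left(\frac{\Phi'}{\mu^d}+\frac{d\,\Phi(1-\Phi)}{\mu^{d+1}}\right){\rm d}\xi,\qquad R_{\rm NN}=2\,\mathbb E[p(x_1)(1-p(x_1))],\qquad \lambda=\frac{c_dR_{\rm NN}\,m}{k^{d-1}}.\tag{2}$$

For $d=3$, we have $\Phi=(1+\xi)/2$ and $\mu=(1+\xi^2)/2$, which gives $c_3=7/9+\pi/4$.

### 2.2 Gentle boosting

GNNB [1] starts from $\alpha=0$ and decreases $\mathcal L(\alpha)=\sum_i\psi(y_i(A\alpha)_i)$. At each iteration it has weights $w_i=-\psi'(y_i(A\alpha)_i)$ and edges $\eta_j=\sum_iw_iy_iA_{ij}$. It chooses an example $j$ and adds to $\alpha_j$ the quantity

$$\delta_j=\frac{2(1-\varepsilon)\eta_j}{H^*n_j},\qquad H^*=\sup\psi'',\tag{3}$$

where $\varepsilon\in(0,1)$ is fixed. Our algorithmic result uses the following assumption.

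**(G)** The loss $\psi$ is nonnegative, nonincreasing, convex and twice differentiable, with $\psi(0)=1$, $H^*<\infty$ and $\psi(x)=O(1/x)$ as $x\to+\infty$. The chosen example satisfies $|\eta_j|\ge\beta\|\eta\|_\infty$ for a fixed $\beta\in(0,1]$.

The logistic and Matsushita losses of [1] qualify.

### 2.3 Scales and conventions

Positive constants $c,C$ may change from line to line and do not depend on $m$ or $k$. We dilate the torus to volume $m$, so that the sample has intensity $f$. With $\omega$ the volume of the unit ball, put

$$\rho(x)=\Big(\frac{k}{\omega f(x)}\Big)^{1/d},\qquad h=2\max\rho\asymp k^{1/d},\qquad u=h^{1-d}.$$

A shell of thickness $u$ around a neighborhood has volume of order 1. Assumption (A) gives

$$|f(x)-f(x')|\le Ck^{-1/2}|x-x'|/h.\tag{4}$$

We also put $\ell=\log m$, $q=k^{1/K}$, $t=q^5$ and $\Lambda=\lceil t^3\rceil$. Then

$$\ell\le q,\qquad t^{4d}\le k^\kappa,\qquad\Lambda^{d+2}=o(k^\kappa).\tag{5}$$

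Divide the torus into equal cubic *cells* of side between $4h$ and $8h$, whose number along each axis is a multiple of $\Lambda$. This is possible since $\Lambda h=o(m^{1/d})$. Chernoff's bound and a union bound show that the following holds whp.

**(R)** For all $i$, $ch\le r_i\le h$ and $n_i\asymp k$. Each cell contains $\asymp k$ observations. Each ball of radius $s\le3h$ centered at an observation contains at most $C(s^d+\ell)$ observations.

Under (R), choosing the largest $|\delta_j|$, as suggested in [1], meets the condition on $j$ in (G).

We call an example *crowded* if another observation lies within distance $r_0=t^2u$ of it, and *ordinary* otherwise. Join two crowded examples when their distance is at most $4h$, and call the connected components *clusters*. Examples $i\neq l$ are *twins* if $a_i=a_l$. A *conflict* is a cluster consisting of exactly two examples, which are twins with opposite labels.

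Let $N$ be the number of conflicts, and $N'$ the number of examples in clusters of size at least three. The *core* $Z$ is the union of these two kinds of clusters, so $|Z|=2N+N'$.

**Lemma 1:** Consider two spheres of $\mathbb R^d$ with radii $r\asymp r'$ and centers at distance $s>0$. For $\tau\le r'$, the fraction of the first sphere within distance $\tau$ of the second is at most $C\tau/s$.

**Proof:** The squared distance from a uniform point of the first sphere to the second center is distributed as $r^2+s^2+2rsU$. The condition confines $U$ to an interval of length $2r'\tau/(rs)$, and $U$ has a bounded density because $d\ge3$. ∎

## 3 PROPERTIES OF THE NEIGHBORHOOD MATRIX

### 3.1 Geometric graphs have few small eigenvalues

We start with neighborhoods of fixed radius. In this subsection, constants depend only on $d$.

**Theorem 1:** Let $x_1,\dots,x_n$ be independent and uniform on a cubic flat torus of dimension $d\ge3$ and side at least $10\rho$. Let $G_{ij}=\mathbf 1[|x_i-x_j|\le\rho]$, and let $\Delta\ge1$ be the expected number of points in a fixed ball of radius $\rho$. Put $\zeta^2=\Delta^{1/2+\kappa}$ and $P=(I+G^2/\zeta^2)^{-1}$. Then

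$$\mathbb P\big[\operatorname{tr}P>Cn\Delta^{-\kappa}\big]\le\exp(-n\Delta^{-2\kappa}).\tag{6}$$

Note that $G$ has at most $2\operatorname{tr}P$ eigenvalues in $[-\zeta,\zeta]$.

**Proof:** We may assume that $\Delta$ is large and that the torus has volume $n$, so that $\Delta=\omega\rho^d$. Put $b=\Delta^\kappa$ and $\gamma=b^{-2^d}=\Delta^{-1/(48d)}$.

*Step 1: reduction to a quadratic form.* This step uses standard resolvent identities. We have $0\preceq P\preceq I$ and $P=\zeta\operatorname{Im}(G-{\rm i}\zeta)^{-1}$. Moving one point changes $G$ by rank at most 2. It therefore changes $P$ by rank at most 4, and by at most 4 in trace norm. By the bounded differences inequality [16], it suffices to prove $\mathbb E\operatorname{tr}P\le Cn/b$.

Let $P'$ be the same matrix for the first $n-1$ points. The rank argument also gives $|\operatorname{tr}P-\operatorname{tr}P'|\le5$. We may thus assume that $\mathbb E\operatorname{tr}P'\ge n/b$.

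Write $z=x_n$ and $a(z)=(\mathbf 1[|x_j-z|\le\rho])_{j<n}$. By the Schur complement formula, the reciprocal of the last diagonal entry of $(G-{\rm i}\zeta)^{-1}$ has imaginary part $-\zeta-a(z)^\top P'a(z)/\zeta$. Hence

$$P_{nn}\le\big(1+a(z)^\top P'a(z)/\zeta^2\big)^{-1}.$$

Let $\Omega=\{z:a(z)^\top P'a(z)\le b\zeta^2\}$, a set determined by the first $n-1$ points. Then $\mathbb EP_{nn}\le\mathbb P[z\in\Omega]+1/b$. By exchangeability, it remains to show that

$$\mathbb P[z\in\Omega]^{2^d}\le C\gamma.\tag{7}$$

*Step 2: differences over a box.* Put $L=\gamma^{-3}\sqrt\Delta$ and $\tau=L/\rho^{d-1}$. Let $v_1,\dots,v_d$ be independent, where $v_s$ is the $s$th basis vector multiplied by the difference of two independent uniform variables on $[0,\tau]$. For $e\in\{0,1\}^d$, write $v_e=\sum_se_sv_s$.

We use the Cauchy–Schwarz argument familiar from uniformity norms [17]. For any set $E$, the expected normalized volume of $E\cap(E-v_s)$ is the mean square of a moving average of $\mathbf 1_E$. It is therefore at least the square of the normalized volume of $E$. Iterating, with Jensen's inequality, gives

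$$\mathbb P[z\in\Omega]^{2^d}\le\mathbb P[z+v_e\in\Omega\text{ for all }e].\tag{8}$$

Except with probability $2d\gamma$, all $|v_s|$ are at least $\gamma\tau$. Fix such vectors, and define

$$g(x)=\sum_e(-1)^{|e|}\mathbf 1[|x-v_e|\le\rho],\qquad\sigma=\sigma(z)=\big(g(x_j-z)\big)_{j<n}.$$

Since $\sigma=\sum_e(-1)^{|e|}a(z+v_e)$, the event on the right of (8) implies

$$\sigma^\top P'\sigma\le4^db^2\sqrt\Delta.\tag{9}$$

The function $g$ is bounded by $2^d$ and vanishes unless $||x|-\rho|\le\sqrt d\,\tau$. Moreover,

$$c\gamma L\le\textstyle\int g^2\le CL.\tag{10}$$

For the lower bound, reflect the axes so that all $v_s$ point in the positive directions. Take $x=-r\theta$, where all coordinates of the unit vector $\theta$ exceed $1/(2\sqrt d)$ and $\rho-\gamma\tau/(2\sqrt d)<r\le\rho$. For $e\ne0$ we have $|x-v_e|\ge r+\theta\cdot v_e>\rho$, so $g(x)=1$.

*Step 3: the diagonal part.* Let $D=\sum_jP'_{jj}\sigma_j^2$. By (10) and $1/b\ge\gamma$, we have $\mathbb ED\ge c\gamma^2L$.

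For a frequency $\xi$ of the torus, let $Y_\xi=\sum_jP'_{jj}\exp({\rm i}\xi\cdot x_j)$. Translation invariance gives $\mathbb EY_\xi=0$ for $\xi\ne0$. Moving one point changes $Y_\xi$ by at most 6, so the Efron–Stein inequality [16] gives $\operatorname{Var}Y_\xi\le Cn$. Parseval's identity in $z$ now yields

$$\operatorname{Var}D=\frac1{n^2}\sum_\xi|\widehat{g^2}(\xi)|^2\operatorname{Var}Y_\xi\le C\int g^4\le CL.$$

Thus $\mathbb P[D\le\mathbb ED/2]\le C/(\gamma^4L)\le C\gamma$.

*Step 4: the off-diagonal part.* Put $Q=\Delta^{1/(2d)}$. Split $\sigma^\top P'\sigma-D$ as $O_1+O_2$, where $O_1$ collects the pairs $j\ne l$ with $|x_j-x_l|\le\rho/\sqrt Q$.

By Lemma 1, $\mathbb E_z|\sigma_j\sigma_l|\le CL\tau/(n|x_j-x_l|)$. Each row of $P'$ has Euclidean norm at most 1. Applying Cauchy–Schwarz in each row, and then Jensen's inequality, we get

$$\mathbb E|O_1|\le CL\tau\Big(\int_{|x|\le\rho/\sqrt Q}|x|^{-2}\,{\rm d}x\Big)^{1/2}\le CL^2\Delta^{-1/2}Q^{-1/4}.\tag{11}$$

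For $O_2$, write $z=z_0+z_1$, with $z_0$ uniform on the torus and $z_1$ independent and uniform in the ball of radius $Q\tau=o(\rho)$. The support of $\sigma$ lies in $J=\{j:||x_j-z_0|-\rho|\le2Q\tau\}$. Let $F$ retain the entries $P'_{jl}$ with $j,l\in J$ and $|x_j-x_l|>\rho/\sqrt Q$, and be zero elsewhere. Then $O_2=\sigma^\top F\sigma$, and $F$ does not depend on $z_1$. Lemma 1 and $\|P'\|_{\rm F}^2\le n$ bound its Frobenius norm:

$$\mathbb E\|F\|_{\rm F}^2\le C\,\frac{QL\cdot Q\tau}{\rho/\sqrt Q}\le CQ^{5/2}L^2/\Delta.\tag{12}$$

With $\Sigma=\mathbb E_{z_1}\sigma\sigma^\top$ and $|F|=(F^2)^{1/2}$, we have

$$\mathbb E_{z_1}|O_2|\le\operatorname{tr}(|F|\Sigma)\le\|F\|_{\rm F}\|\Sigma\|_{\rm F}.\tag{13}$$

Let $z_1'$ be an independent copy of $z_1$. Then $\mathbb E\|\Sigma\|_{\rm F}^2=\mathbb E\langle\sigma(z_0+z_1),\sigma(z_0+z_1')\rangle^2$. Given $z_0,z_1,z_1'$, this inner product is a sum of i.i.d. terms. Its variance is at most $CL$, and its mean is $(1-1/n)$ times the autocorrelation of $g$ at $z_1-z_1'$. By Plancherel's identity in $\mathbb R^d$,

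$$\mathbb E\|\Sigma\|_{\rm F}^2\le CL+C(Q\tau)^{-d}\textstyle\int|\hat g|^4.$$

The classical decay of the Fourier transform of a ball, as used in discrepancy theory [18], gives

$$|\hat g(\xi)|\le C\rho^{(d-1)/2}|\xi|^{-(d+1)/2}\min(1,\tau|\xi|)^d.$$

Hence $\int|\hat g|^4\le C\rho^{2d-2}\tau^{d+2}=CL^2\tau^d$. Since $Q^d\le L$, we obtain $\mathbb E\|\Sigma\|_{\rm F}^2\le CL^2Q^{-d}$. With (12) and (13), this yields

$$\mathbb E|O_2|\le CL^2\Delta^{-1/2}Q^{5/4-d/2}\le CL^2\Delta^{-1/2}Q^{-1/4}.\tag{14}$$

Finally, $Q^{-1/4}=\gamma^6$. Markov's inequality, (11) and (14) give $\mathbb P[|O_1+O_2|\ge\mathbb ED/4]\le C\gamma$. So, except with probability $C\gamma$,

$$\sigma^\top P'\sigma\ge\mathbb ED/4\ge c\gamma^{-1}\sqrt\Delta.$$

This rules out (9) for large $\Delta$, and (7) follows from (8). ∎

### 3.2 Rows in a union of cells are almost independent

From now on, (A) is in force. For a set $J$ of examples, let $A_J$ be the matrix of their rows. Let $W_J\subseteq\mathbb R^J$ be spanned by the eigenvectors of $A_JA_J^\top$ with eigenvalue at most 1, and let $\nu(J)=\dim W_J$. By interlacing, adding one example increases $\nu$ by 0 or 1. Also, $\nu$ is additive over groups of rows supported on disjoint sets of columns.

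**Lemma 2:** Whp, for every $s$ and every union of $s$ cells, the set $J$ of examples in that union satisfies $\nu(J)\le Csk/\Lambda$.

**Proof:** A *block* is a cube of $\Lambda^d$ cells. Its *interior* consists of the cells that do not touch its boundary. Fix a block, let $\rho$ be the value of $\rho(\cdot)$ at its center, and glue its opposite faces. Let $G$ be the matrix of Theorem 1 for its $n$ observations.

Condition on a value $n\asymp\Lambda^dk$, so that $\Delta\asymp k$. By (4), the joint density of these observations is at most $\exp(Cn\Lambda k^{-1/2})$ times the uniform density. By (5) and (6), $\operatorname{tr}P\le Cnk^{-\kappa}$ except with probability $e^{-\sqrt k}$. There are at most $m$ blocks, so this bound holds whp for all of them.

Let $J_0$ be the set of examples in the interior. Under (R), their rows in $A$ are supported in the block. For $i\in J_0$, the $i$th rows of $G$ and $A$ indicate concentric balls, so they differ in $|\sum_jG_{ij}-k|$ entries. By (4) and Chernoff's bound, this number is whp at most $C\Lambda\sqrt k$, for all blocks and all $i$. The difference $E=G_{J_0}-A_{J_0}$ thus satisfies $\|E\|_{\rm F}^2\le Cn\Lambda\sqrt k$.

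A unit vector $w\in W_{J_0}$ has $\|Gw\|_2^2\le2+2\|E^\top w\|_2^2$. Summing the inequality $P\succeq I-G^2/\zeta^2$ over an orthonormal basis of $W_{J_0}$ gives

$$\operatorname{tr}P\ge\nu(J_0)-2\big(\nu(J_0)+\|E\|_{\rm F}^2\big)/\zeta^2.$$

Therefore $\nu(J_0)\le C\Lambda^{d+1}k^{1-\kappa}\le k/\Lambda$, by (5).

Now take any $s$ cells. Averaging over the translates of a tiling by blocks, we find a tiling in which at most $2ds/\Lambda$ of these cells are not interior. Those contain at most $Csk/\Lambda$ examples. The others lie in at most $s$ interiors, whose rows use disjoint sets of columns. Each interior contributes at most $k/\Lambda$ to $\nu$. ∎

### 3.3 Sparse combinations of rows do not cancel

**Lemma 3:** Whp, the following holds for every $w\in\mathbb R^m$, with $S$ its support. At most $C\ell|S|/t$ ordinary examples $i$ satisfy both conditions below:

(i) at most $k/t^2$ examples of $S$ lie within distance $3h$ of $x_i$;

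(ii) $|w_i|>2\|A^\top w\|_\infty$.

**Proof:** Let $\varphi=\sum_iw_i\mathbf 1_{B_i}$ and $V=\{z:|\varphi(z)|>\|A^\top w\|_\infty\}$. Since $\varphi(x_j)=(A^\top w)_j$, the set $V$ contains no observation. We bound its volume from both sides.

Consider the class of sets obtained by thresholding the absolute value of a linear combination of $s$ indicators of balls. It has at most $m^{Cs}$ traces on $2m$ points. Indeed, each ball has polynomially many traces, and once these are fixed we are intersecting $2m$ vectors of $\mathbb R^s$ with a union of two halfspaces.

The $\epsilon$-net theorem [19] states the following for $\epsilon m\ge8$. If a class has at most $\Pi$ traces on any $2m$ points, then the sample misses some member of probability greater than $\epsilon$ with probability at most $2\Pi\,2^{-\epsilon m/2}$. Take $\epsilon=C's\ell/m$ with $C'$ large, and sum over $s\ge1$. Whp, for all $w$,

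$$\operatorname{vol}V\le C\ell|S|.\tag{15}$$

Now let $i$ be as in the statement. Call a point of $\partial B_i$ *free* if it is farther than $2tu$ from every other sphere $\partial B_l$, $l\in S$. Only centers within $3h$ of $x_i$ matter. All are farther than $r_0$ from $x_i$. By (R), the $j$th closest is at distance at least $cj^{1/d}$ once $j\ge C\ell$. By Lemma 1 and (i), the fraction of $\partial B_i$ that is not free is at most

$$Ctu\Big(\frac{\ell}{r_0}+\sum_{j\le k/t^2}j^{-1/d}\Big)\le C\big(\ell/t+t^{-1/3}\big)=o(1).$$

Around each free point, take the radial segment extending $tu$ to either side. On this segment $\varphi$ takes two values, which differ by $w_i$. By (ii), one half of the segment lies in $V$. These halves fill a volume of at least $ch^{d-1}tu=ct$. Their points are within $tu$ of $\partial B_i$ and farther than $tu$ from the other spheres, so different examples give disjoint sets. Comparing with (15) proves the Lemma. ∎

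### 3.4 Clusters are small and conflicts can be counted

**Lemma 4:** Whp, all clusters have fewer than $b_0=\lceil10\ell/\log k\rceil$ examples. Moreover, $\mathbb EN'=o(\lambda)$.

**Proof:** We have $r_0^d\asymp t^{2d}k^{1-d}$, so $kr_0^d\le k^{-1/2}$ by (5).

In a cluster of size at least $b_0$, take a connected subset of size $b_0$ and add a partner within distance $r_0$ for each of its members. The resulting $n\ge b_0$ examples have a spanning tree with edges of length at most $4h$, of which at least $n/2$ have length at most $r_0$. To obtain it, extend a spanning forest of the short edges. By Cayley's formula, the expected number of such trees is at most $mC^n(kr_0^d)^{n/2}\le mk^{-n/5}$. The sum over $n\ge b_0$ tends to 0.

An example counted by $N'$ has a partner within $r_0$, and a third crowded example within $5h$. The partner of the third is one of the first two or a fourth example. Hence

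$$\mathbb EN'\le Cmkr_0^{2d}\le C\lambda\,t^{4d}k^{2-d}=o(\lambda).\qquad∎$$

**Lemma 5:** If $\lambda\to\infty$, then $N/\lambda\to1$ in probability. If $\lambda\to\lambda_0\in[0,\infty)$, then $N$ converges in law to ${\rm Poisson}(\lambda_0)$.

**Proof:** Condition on two observations $x,x'$ at distance $su\le r_0$.

*Tail bound.* Condition further on the $k$th neighbor of $x$, at distance $r$. Except with probability $Ce^{-ck}$, we have $r\asymp h$. The remaining points inside and outside $B(x,r)$ are i.i.d. from the respective restrictions of $f$. If $x,x'$ are twins, then $B(x',r)\setminus B(x,r)$ or $B(x,r)\setminus B(x',r)$ contains no observation, according to whether the radius at $x'$ is at least $r$ or not. Both sets have volume $\asymp s$. The probability of being twins is thus at most $Ce^{-cs}$. If $N_V$ counts the conflicts with $s\le V$, it follows that

$$\mathbb E(N-N_V)\le Ce^{-cV}\lambda.\tag{16}$$

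*Local limit.* Fix $V$ and assume $s\le V$. On a region of probability $O(k/m)$, the other observations are within total variation $O(k/m)$ of a Poisson process of intensity $f$, by the Poisson approximation of the binomial law. We work with this process.

Give a point $z$ the *position* $\int_{B(x,|z-x|)}f$ and the *direction* $\theta=(z-x)/|z-x|$. Positions form a Poisson process of rate 1. Given the positions, directions are independent, and asymptotically uniform by (4). Seen from the last neighbor of $x$, the positions converge to a Poisson process on $\mathbb R$ with an extra point at 0.

Replacing $|z-x|$ by $|z-x'|$ moves every position by $O(1)$. Near the last neighbor, the move is $-v\cdot\theta+o(1)$, where $v=kd\,(x'-x)/\rho(x)$. The probability of being twins therefore converges, uniformly in the pair, to the probability $\varpi(|v|)$ of the following event. After independent shifts distributed as $|v|U$, all points from $(-\infty,0]$ still precede all points from $(0,\infty)$.

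Write $a=|v|$. The shifted points of the first group are all below $a\xi$ with probability $\Phi(\xi)e^{-a\mathbb E(U-\xi)_+}$. Independently, those of the second group are all above $a\xi$ with probability $e^{-a\mathbb E(\xi-U)_+}$. Integrating the second expression against the derivative of the first gives

$$\varpi(a)=\int_{-1}^1\big(\Phi'+a\,\Phi(1-\Phi)\big)e^{-a\mu}\,{\rm d}\xi.\tag{17}$$

The change of variables from $x'$ to $v$ reads $f(x)\,{\rm d}x'={\rm d}v/(\omega d^dk^{d-1})$. Counting unordered pairs thus produces the factor

$$\frac1{2\omega d^d}\int_{\mathbb R^d}\varpi(|v|)\,{\rm d}v=\frac{d}{2d^d}\int_0^\infty a^{d-1}\varpi(a)\,{\rm d}a=c_d.\tag{18}$$

The two labels differ with probability $p(x)(1-p(x'))+p(x')(1-p(x))$. Translations are continuous in $L^1$, so this may be replaced by $2p(x)(1-p(x))$ when integrating over the pair.

*Moments.* Distinct conflicts are more than $4h$ apart. Fix $j\ge1$, and condition on $j$ pairs separated in this way, each with $s\le V$. The probability that some pair is not a whole cluster is $O(kr_0^d)=o(1)$. Whp the twin events are determined within disjoint balls of radius $2h$, so they are asymptotically independent by the same Poisson approximation. The separation constraint removes a fraction $O(k/m)$ of the placements.

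With (18), the $j$th factorial moment of $N_V$ is therefore $(1+o(1))(\chi_V\lambda)^j$, for constants $\chi_V$ that tend to 1 as $V\to\infty$. Apply Chebyshev's inequality if $\lambda\to\infty$, and the method of moments if $\lambda\to\lambda_0$. Then let $V\to\infty$, using (16). ∎

## 4 PROPERTIES OF BOOSTED NEAREST NEIGHBORS

### 4.1 Leveraged rules fit every label outside the core

We now state the main structural result. Its proof treats the sparse and dense parts of a vector separately, an idea from the study of least singular values [20]. It then counts sign patterns in the manner of Cover [7].

**Theorem 2:** Assume (A). There is a constant $C$ such that, with $\Gamma=m^{C\log m/\log k}$, whp some leveraged rule satisfies

$$\|\alpha\|_1\le\Gamma,\qquad(A\alpha)_i=0\ \text{ for }i\in Z,\qquad y_i(A\alpha)_i\ge1\ \text{ for }i\notin Z.\tag{19}$$

**Proof:** Fix observations for which (R), Lemmas 2 and 3, and the size bound of Lemma 4 hold. The labels remain independent.

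In each cluster, choose examples whose rows form a basis of the span of the cluster's rows, without looking at the labels. Let $I$ consist of these examples and all ordinary ones. It suffices to satisfy the constraints of (19) indexed by $I$. Indeed, an omitted example either lies in a cluster of $Z$, where all outputs then vanish, or has a twin in $I$ with the same label.

Put $M=8m^2\,b_0!$, so that $M\le m^C$, and $j_0=\lfloor\ell/\log q\rfloor$. We show that whp every $w$ supported on $I$, with $y_iw_i\ge0$ for all ordinary $i$, satisfies

$$\|w\|_\infty\le M^{3j_0+3}\,\|A^\top w\|_\infty.\tag{20}$$

This is enough, by linear programming duality. The dual of minimizing $\|\alpha\|_1$ under our constraints maximizes $\sum_{i\in I\setminus Z}y_iw_i$, subject to $\|A^\top w\|_\infty\le1$ and $y_iw_i\ge0$ on $I\setminus Z$. It is feasible, and (20) bounds its value by $mM^{3j_0+3}\le\Gamma$.

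*Step 1: choice of a scale.* Suppose that $w$ violates (20), with $\|w\|_\infty=1$. Let $S_j=\{i:|w_i|\ge M^{-j}\}$. Since $1\le|S_j|\le m$, some $j\le j_0$ satisfies $|S_{3j+3}|\le q|S_{3j}|$. Multiply $w$ by $M^{3j}$ and redefine the level sets accordingly. We now have

$$s:=|S_0|\ge1,\qquad|S_3|\le qs,\qquad\|A^\top w\|_\infty\le M^{-3}.$$

The restriction $w^{(j)}$ of $w$ to $S_j$ satisfies

$$\|A^\top w^{(j)}\|_\infty\le2mM^{-j}\qquad(j\le3).\tag{21}$$

*Step 2: most large coordinates lie in few cells.* Call a cell *dense* if, together with its adjacent cells, it contains more than $k/t^2$ examples of $S_3$. There are at most $3^dqst^2/k\le s/q^3$ dense cells.

Apply Lemma 3 to $w^{(3)}$. By (21), every example of $S_2$ satisfies (ii). Every example outside the dense cells satisfies (i). So at most $C\ell qs/t\le Cs/q^3$ ordinary examples of $S_2$ lie outside the dense cells.

*Step 3: few large coordinates are crowded.* Let $\mathcal K$ be a cluster that meets $S_1$. Its chosen rows contain an invertible square 0/1 submatrix of order less than $b_0$. By Cramer's rule, some column $j$ satisfies

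$$\Big|\sum_{i\in\mathcal K}w_iA_{ij}\Big|\ge\frac{1}{M\,b_0!}=8m^2M^{-2}.$$

Since $|(A^\top w)_j|\le M^{-3}$, there is an example $l\in S_2\setminus\mathcal K$ with $A_{lj}=1$. It lies within $2h$ of $\mathcal K$, so it is ordinary. Charge $\mathcal K$ to $l$.

Clusters are more than $4h$ apart. Thus no example is charged twice, and each cell receives $O(1)$ charges. By Step 2, at most $Cs/q^3$ clusters meet $S_1$.

Let $X$ be the set of examples of $S_1$ that are crowded or lie outside the dense cells. As $b_0\le q$, we have $|X|\le Cs/q^2$. In particular, at least $s/2$ examples of $S_0$ are ordinary. There is also at least one dense cell, which forces $s\ge k/(qt^2)$.

*Step 4: the labels cannot comply.* Let $J$ consist of $X$ and all examples in dense cells. By Lemma 2,

$$\nu(J)\le C\,\frac{qst^2}{k}\cdot\frac k\Lambda+|X|\le Cs/q^2.$$

The vector $w^{(1)}$ is supported on $J$, and (21) gives $\|A^\top w^{(1)}\|_2\le1/4$. Its orthogonal projection $v$ on $W_J$ therefore satisfies $\|v-w^{(1)}\|_2\le1/4$. It follows that at least $s/2$ ordinary examples have $|v_i|>1/2$, and that each ordinary example with $|v_i|>1/2$ has label $\operatorname{sign}v_i$.

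For a given $s$, there are at most $\exp(C\ell s/q^2)$ choices of the dense cells and of $X$. Each choice determines $W_J$ without reference to the labels. The hyperplanes $v_i=\pm1/2$ cut $W_J$ into at most $(4m+1)^{\nu(J)}\le\exp(C\ell s/q^2)$ faces. Each relevant face prescribes at least $s/2$ labels. Since $\ell\le q$, the probability that (20) fails is at most

$$\sum_{s\ge k/(qt^2)}e^{Cs/q}(1-p_0)^{s/2}=o(1).\qquad∎$$

### 4.2 The optimal training error decays as $k^{1-d}$

**Theorem 3:** Assume (A), and let $\lambda$ be as in (2).

(i) If $\lambda\to\infty$, then ${\rm err}^*/\lambda\to1$ in probability.

(ii) If $\lambda\to\lambda_0\in[0,\infty)$, then ${\rm err}^*=N$ whp, and ${\rm err}^*$ converges in law to ${\rm Poisson}(\lambda_0)$.

**Proof:** Every leveraged rule makes exactly one error on each conflict. The rule of Theorem 2 makes no error outside $Z$. So whp

$$N\le{\rm err}^*\le N+N'.\tag{22}$$

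Both statements follow from Lemma 5 and $\mathbb EN'=o(\lambda)$. ∎

### 4.3 GNNB reaches the optimal training error

The next result needs no weak learning assumption. Its proof adapts the potential argument of Mukherjee, Rudin and Schapire [5] to the gentle step (3).

**Theorem 4:** Assume (A) and (G), and let $\alpha^T$ be the rule computed by GNNB after $T$ iterations. There is a constant $C$ such that whp, for all $T\ge m^{C\log m/\log k}$,

$$2N\le\mathcal L(\alpha^T)\le2N+N'+2/m,\qquad N\le{\rm err}(\alpha^T)\le N+N'.\tag{23}$$

Hence Theorem 3 holds with ${\rm err}(\alpha^T)$ in place of ${\rm err}^*$.

**Proof:** Let $\alpha^*$ be $m^3$ times the rule of Theorem 2, so that $\mathcal L(\alpha^*)\le|Z|+1/m$. Put $g_T=\mathcal L(\alpha^T)-\mathcal L(\alpha^*)$. Let $D_T$ be $m^3\Gamma$ plus the sum of the absolute values of the first $T$ updates, so that $\|\alpha^T-\alpha^*\|_1\le D_T$.

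The gradient of $\mathcal L$ is $-\eta$. For the example $j$ chosen next, convexity and (G) give $g_T\le|\eta_j|D_T/\beta$. Taylor's formula and (3) give

$$g_T-g_{T+1}\ge\delta_j\eta_j-H^*n_j\delta_j^2/2=\varepsilon|\delta_j\eta_j|.\tag{24}$$

With $x=|\delta_j|/D_T$, we obtain $g_{T+1}\le(1-\varepsilon\beta x)g_T$ and $D_{T+1}=(1+x)D_T$. Thus $g_TD_T^{\varepsilon\beta}$ does not increase while $g_T>0$.

Since $g_0\le m$, we have $D_T\le\bar D:=m^{3+2/(\varepsilon\beta)}\Gamma$ as long as $g_T\ge1/m$. During that time $|\eta_j|\ge\beta/(m\bar D)$, so the decrease (24) is at least $c/(m^3\bar D^2)$. After $Cm^4\bar D^2$ iterations, $g_T$ is therefore below $1/m$, and it stays there. This proves the upper bound on $\mathcal L$.

By convexity, each conflict contributes at least $2\psi(0)=2$ to $\mathcal L$. It also contributes exactly one error. Every other error contributes at least 1 to $\mathcal L$. The remaining inequalities follow. ∎

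### 4.4 Weak learning fails only on the core

Requirement (ii) of the WLA in [1] asks for an example whose inverse neighborhood is unbalanced by at least $\vartheta$ under the current weights. For nonzero weights $w\ge0$, the best available imbalance is

$$\vartheta(w)=\max_j\frac{|\sum_iw_iy_iA_{ij}|}{2\sum_iw_iA_{ij}},$$

where the maximum runs over positive denominators. Call the sample *weakly learnable* if $\inf_w\vartheta(w)>0$.

**Corollary 1:** Assume (A). Whp, $\vartheta(w)\ge1/(2\Gamma)$ for all nonzero $w\ge0$ that vanish on $Z$. The sample is weakly learnable with probability $e^{-\lambda}+o(1)$.

**Proof:** For such $w$, the rule (19) gives $\sum_iw_i\le\sum_j\alpha_j\eta_j\le\Gamma\|\eta\|_\infty$, which proves the first claim. So whp the sample is weakly learnable if $N=N'=0$. If $N\ge1$, weights that are equal on one conflict and zero elsewhere give $\vartheta(w)=0$. It remains to apply Lemmas 4 and 5 along subsequences on which $\lambda$ converges in $[0,\infty]$. ∎

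## 5 DISCUSSION

The distribution enters (1) only through $R_{\rm NN}$. Neighborhoods adapt to the local density, so the number of twin pairs per example is asymptotically $c_dk^{1-d}$ everywhere. A twin pair then disagrees as often as a point disagrees with its nearest neighbor.

The Poisson regime is $k\asymp m^{1/(d-1)}$. It lies within (A) for the uniform density in every dimension $d\ge3$, and for every admissible density when $d\ge5$. Below this regime, the sample is whp not weakly learnable, but the examples responsible form a vanishing fraction of it.

Our results concern the training sample, with all $m$ examples available for leveraging. They do not conflict with the consistency statement of [1], where only $o(m)$ examples are leveraged. They show that a large $k$ does not by itself stop GNNB from fitting noise. They do not determine the test error of the resulting rule.

Several restrictions matter:

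- We use $d\ge3$ in Lemma 1, in Theorem 1 and to keep clusters small. Dimension two and domains with boundary remain open.
- The analysis counts each example among its own neighbors. It does not cover leave-one-out neighborhoods.
- Theorem 2 uses the randomness of the labels and does not determine the rank of $A$. Accordingly, Theorem 4 excludes the squared loss.
- The exponents $K$ and $C$ are large and were not optimized. The results are asymptotic and give no numerical guarantee at practical sample sizes.

## 6 CONCLUSION

For noisy samples on a torus of dimension $d\ge3$, under assumption (A), a leveraged $k$-NN rule can fit every label outside a small, explicit core. To first order, this core consists of pairs of examples with the same neighbors and opposite labels. Counting these pairs gives the optimal training error $c_dR_{\rm NN}/k^{d-1}$ when $k^{d-1}=o(m)$, and a Poisson law when $m/k^{d-1}$ converges. Under (G), gentle boosting obeys the same laws, in polynomial time when $k$ is at least a fixed power of $m$.

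## REFERENCES

[1] R. Nock, W. Bel Haj Ali, R. D'Ambrosio, F. Nielsen and M. Barlaud, "Gentle nearest neighbors boosting over proper scoring rules," *IEEE Trans. PAMI*, vol. 37, 2015.

[2] R. Nock, P. Piro, F. Nielsen, W. Bel Haj Ali and M. Barlaud, "Boosting k-NN for categorization of natural scenes," *Int. J. Computer Vision*, vol. 100, 2012.

[3] L. Devroye, L. Györfi and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[4] S. Shalev-Shwartz and Y. Singer, "On the equivalence of weak learnability and linear separability: new relaxations and efficient boosting algorithms," *Machine Learning*, vol. 80, 2010.

[5] I. Mukherjee, C. Rudin and R. E. Schapire, "The rate of convergence of AdaBoost," *JMLR*, vol. 14, 2013.

[6] M. Telgarsky, "A primal-dual convergence analysis of boosting," *JMLR*, vol. 13, 2012.

[7] T. M. Cover, "Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition," *IEEE Trans. Electronic Computers*, vol. 14, 1965.

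[8] K. P. Costello and V. H. Vu, "The rank of random graphs," arXiv:math/0606414.

[9] A. Basak and M. Rudelson, "Sharp transition of the invertibility of the adjacency matrices of sparse random graphs," arXiv:1809.08454.

[10] T. Müller and J.-S. Sereni, "Identifying and locating-dominating codes in (random) geometric networks," *Combinatorics, Probability and Computing*, vol. 18, 2009.

[11] A. Nyberg, T. Gross and K. E. Bassler, "Mesoscopic structures and the Laplacian spectra of random geometric graphs," *J. Complex Networks*, vol. 3, 2015.

[12] C. P. Dettmann and G. Knight, "Symmetric motifs in random geometric graphs," arXiv:1704.00640.

[13] S. Rai, "The spectrum of a random geometric graph is concentrated," arXiv:math/0408103.

[14] K. Adhikari, R. J. Adler, O. Bobrowski and R. Rosenthal, "On the spectrum of dense random geometric graphs," arXiv:2004.04967.

[15] T. M. Cover and P. E. Hart, "Nearest neighbor pattern classification," *IEEE Trans. Information Theory*, vol. 13, 1967.

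[16] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[17] W. T. Gowers, "A new proof of Szemerédi's theorem," *Geometric and Functional Analysis*, vol. 11, 2001.

[18] J. Beck and W. W. L. Chen, *Irregularities of Distribution*. Cambridge University Press, 1987.

[19] A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *J. ACM*, vol. 36, 1989.

[20] M. Rudelson and R. Vershynin, "The Littlewood–Offord problem and invertibility of random matrices," *Advances in Mathematics*, vol. 218, 2008.
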